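# Entropic and geometric complexity of random $k$-SAT for large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the cavity method gives the exact exponential number of solution clusters of random $k$-SAT, resolved by size or by distance from a fixed assignment. The results hold for $\varepsilon>0$, $k\ge k_0(\varepsilon)$, and all clause densities from $(\frac12+\varepsilon)2^k\ln2$ up to, but excluding, the satisfiability threshold. Clusters are the classes defined by the gap in the distances between solutions. We obtain the entropic complexity from the most numerous clusters to those that dominate the total entropy. We also obtain the whole geometric complexity, the distance to the nearest solution, and the weight enumerator. The geometric complexity has a plateau, which is strictly narrower than the diameter of a typical cluster.

---

The solutions of a random constraint satisfaction problem disappear at a critical density of constraints $\alpha_c$. According to statistical physics, they first break into exponentially many distant clusters [1]. A quantitative theory of this phase should say how many clusters there are of each size, and where they lie.

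Mézard, Palassini and Rivoire [2] proposed such a theory, building on Refs. [3,4] and assuming one-step replica symmetry breaking (1RSB). Their *entropic complexity* counts clusters by size. Their *geometric complexity* counts clusters by distance from a reference assignment. For 3-coloring they found numerically that the latter starts at a positive distance and has a plateau. They left open whether the Ansatz is exact. The entropic method became the basis of the predicted phase diagram of $k$-SAT [5], and distances were studied further by cavity computations in Ref. [6].

Parts of this picture are now theorems. For $k$-SAT, clusters exist at large $k$ [7], and $\alpha_c$ has its predicted value [8,9]. The positive-temperature free energy is an infimum over hierarchies of arbitrary depth [10]. He, Li and Yang [11] located the condensation threshold for large $k$, found the total entropy below it, and gave estimates on cluster sizes. The closest work is that of Sly, Sun and Zhang, and of Nam, Sly and Sohn [12]. They count clusters by size in *regular* not-all-equal SAT, within a window of densities of bounded width. In that model the mean number of clusters has the typical exponential order, which one cannot expect once degrees fluctuate. To our knowledge, neither complexity function has been determined rigorously for ordinary random $k$-SAT.

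This Letter determines them for large $k$, on essentially the upper half of the satisfiable phase. We apply the cavity method directly to a measure on clusters. We show that a typical cluster is a Cartesian product of small blocks, and that the law of these blocks is the fixed point of a contraction.

We use the scheme of Aizenman, Sims and Starr [13], the description of Gibbs measures by exchangeable arrays [14], and the interpolation bound [15,16]. Contraction through the cancellation of random signs appears, for measures on assignments, in Refs. [11,17]. Small free components are central to Ref. [12].

The formula has $N$ variables $\sigma_i\in\{+,-\}$ and a Poisson$(\alpha N)$ number of independent clauses. Each clause has $k$ distinct uniform variables with fair signs. The solution set is $\mathcal S$. The threshold satisfies $2^k\ln2-O(1)\le\alpha_c\le2^k\ln2$ [8]. We assume throughout that

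$$0<\varepsilon<\tfrac12,\qquad k\ge k_0(\varepsilon),\qquad(\tfrac12+\varepsilon)2^k\ln2\le\alpha<\alpha_c .\tag{1}$$

Limits of random quantities are in probability as $N\to\infty$. The symbol $o_k(1)$ refers to $k\to\infty$.

A *cluster* is a connected component of $\mathcal S$ under moves that change at most $N/\sqrt k$ variables. This length lies in a wide gap in the distances between solutions (Lemma 1), so its precise value is immaterial. A variable is *frozen* in a cluster if it is constant there, and *free* otherwise.

The reference assignment $\varsigma$ is independent of the formula. By symmetry we take it to be all $+$. Write $D(\sigma)$ for the Hamming distance to it.

### *Weighting the clusters –*

For $(x,y)\in\mathcal D=[0,1]\times[0,3]$ and a nonempty set $A$ of assignments of any finite set of variables, put

$$W(A)=\Big(\sum_{\sigma\in A}e^{-yD(\sigma)/x}\Big)^x\quad(x>0),\qquad W(A)=e^{-y\min_AD}\quad(x=0),$$

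and put $W(\emptyset)=0$. This function is increasing, subadditive, and multiplicative over Cartesian products. Also $W_{tx,ty}=W_{x,y}^t$ on nonempty sets. We study

$$Z=\sum_{\text{clusters }C}W(C).$$

The *Gibbs measure* gives $C$ the probability $W(C)/Z$.

If $A$ is a Cartesian product along two partitions of its variables, it is one along their common refinement. So $A$ has a unique finest factorization. The *block* $X_i(A)$ is the factor containing $i$, rooted at $i$ and taken up to relabeling. It has $|X|$ variables and $\#X$ assignments. Frozen variables form the blocks $\{+\}$ and $\{-\}$. A *survey* is a probability distribution $P$ on the countable set of blocks, and $\|\cdot\|$ is the $\ell^1$ norm.

Let $\Lambda$ be a law on surveys. An *input literal* consists of a survey drawn from $\Lambda$ and a fair sign. It draws a block from its survey, and is true when the root of the block has that sign. The symbol $\mathbb E_P$ averages over the blocks only. For a clause made of independent input literals, set

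$$r=\frac{W(\prod_jX_j\cap\text{clause})}{\prod_jW(X_j)},\qquad\bar r=\mathbb E_P\,r .$$

Now give a new variable $0$ a Poisson$(k\alpha)$ number of clauses. Clause $a$ contains $0$ with a fair sign $J_a$, and $k-1$ independent input literals. Let $A$ be the set of assignments of $0$ and of all the input blocks that satisfy these clauses. Define

$$R=\frac{W(A)}{\prod_jW(X_j)}\le2,\qquad\zeta(X)=\mathbb E_P\big[R\,\mathbf 1\{X_0(A)=X\}\big],\qquad\mathcal Z=\mathbb E_PR .\tag{2}$$

The output survey is $P_0=\zeta/\mathcal Z$, and $\mathcal R\Lambda$ denotes its law. The cavity potential is

$$\Phi(\Lambda)=\mathbb E\ln\mathcal Z-(k-1)\alpha\,\mathbb E\ln\bar r,\tag{3}$$

where the last clause has $k$ input literals. For $y=0$, replacing each block by the marginal of its root gives the entropic 1RSB equations of Ref. [2], written for $k$-SAT. At $x=y=0$ one recovers survey propagation.

Let $\Lambda^0$ be the point mass at the survey $\frac12(\delta_++\delta_-)$. A *ray* is a maximal segment $(tx,ty)$, $0\le t\le T$, in $\mathcal D$.

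**Theorem 1.** *Assume (1).*

*(i) For every $(x,y)\in\mathcal D$, the iterates $\mathcal R^n\Lambda^0$ converge to a law $\Lambda_{x,y}$. The potential $\phi(x,y)=\Phi(\Lambda_{x,y})$ and the mean survey $\bar P_{x,y}$ are continuous, and $\phi(0,0)>0$. On each ray, $\phi_t=\phi(tx,ty)$ is continuously differentiable for $t>0$.*

*(ii) Let $t^*$ be the first zero of $\phi_t-t\phi_t'$, or $T$ if there is none. Then $t^*$ minimizes $\phi_t/t$. If the ray ends on the side $y=3$, then $t^*<T$.*

*(iii) For $0\le t\le t^*$, we have $N^{-1}\ln Z_{tx,ty}\to\phi_t$.*

*(iv) For $0\le t<t^*$, the empirical distribution of the blocks $X_i(C)$ of a Gibbs cluster converges to $\bar P_{tx,ty}$.*

*(v) Everywhere in $\mathcal D$, $N^{-1}\ln W(\mathcal S)\le\phi+o(1)$ with high probability.*

Thus the 1RSB prediction is exact along each ray until its own complexity vanishes. By (iv), a Gibbs cluster is also connected under moves of $o(N)$ variables, since one can change one block at a time.

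We first draw the consequences of Theorem 1, and then prove it. We say that the objects with a statistic *near $s$ have exponent $\Sigma$* if, for every $\delta'>0$ and all sufficiently small $\delta>0$, the number with statistic in $[s-\delta,s+\delta]$ lies between $e^{N(\Sigma-\delta')}$ and $e^{N(\Sigma+\delta')}$ with high probability.

**Corollary.** *On a ray through $(x,y)$, put $a(t)=\sum_X\bar P_{tx,ty}(X)\,|X|^{-1}\ln W_{x,y}(X)$. This function is continuous, and equals $\phi'_t$ on $(0,t^*]$. For $0\le t\le t^*$, the clusters with $N^{-1}\ln W_{x,y}(C)$ near $a(t)$ have exponent $\phi_t-ta(t)$. Moreover*

$$N^{-1}\ln W_{x,y}(\mathcal S)\to\phi_{t^*}/t^* .\tag{4}$$

*Proof.* We have $\ln W(C)=\sum_i|X_i|^{-1}\ln W(X_i)$, with bounded summands. For $t<t^*$, part (iv) therefore shows that the clusters near $a(t)$ carry almost all of $Z_{tx,ty}$. With (iii), this gives their exponent. It also shows that $a(t)$ is a subgradient of $\phi_t$, hence its derivative. At $t^*$ the upper bound on the count follows from (iii), and the lower bound by letting $t\uparrow t^*$.

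The upper bound in (4) is (v). If $t^*<T$, then $a(t^*)=\phi_{t^*}/t^*$, so a single cluster gives the lower bound. If $t^*=T$, the ray ends on the side $x=1$, where $W$ is additive and $Z=W(\mathcal S)$. ∎

### *Counting solutions –*

The internal entropy of $C$ is $N^{-1}\ln\#C$. Let $x^*$ be the value $t^*$ for the ray $(t,0)$. Put $s(x)=\partial_x\phi(x,0)$, extended continuously to $x=0$.

**Theorem 2.** *Assume (1). For $0\le x\le x^*$, the clusters with internal entropy near $s(x)$ have exponent*

$$\Sigma_s=\phi(x,0)-x\,s(x).$$

*There are $e^{N(\phi(0,0)+o(1))}$ clusters, and almost all of them have entropy $s(0)+o(1)$. The total entropy $N^{-1}\ln\#\mathcal S$ converges to $\phi(x^*,0)/x^*$. If $x^*<1$, this limit equals $s(x^*)$, and $e^{o(N)}$ clusters contain almost all solutions.*

*Proof.* Everything but the last claim is Theorem 1 and the Corollary with $W(C)=\#C$. Let $x^*<1$ and $s^*=s(x^*)$. The clusters of entropy at most $s^*-\delta$ contain at most

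$$e^{N(1-x^*)(s^*-\delta)}Z_{x^*,0}=e^{N(s^*-(1-x^*)\delta+o(1))}$$

solutions. There are at most $e^{-Nx^*(s^*-\delta)}Z_{x^*,0}\le e^{N(\delta+o(1))}$ other clusters. ∎

### *Counting clusters at a given distance –*

Say that a cluster lies near $d$ if it contains a solution with $D/N$ near $d$. Its diameter is the largest distance between two of its solutions. Let $y^*<3$ be the value $t^*$ for the ray $(0,t)$, and put

$$d_{\min}=-\phi(0,y^*)/y^*,\qquad d_1=-\partial_y\phi(0,0^+).$$

**Theorem 3.** *Assume (1). The distance from $\varsigma$ to the nearest solution is $N(d_{\min}+o(1))$. For $d_{\min}\le d\le\frac12$, the clusters near $d$, and likewise those near $1-d$, have exponent*

$$\Sigma_d(d)=\min_{0\le y\le y^*}\,[\phi(0,y)+yd].$$

*This exponent vanishes at $d_{\min}$, and equals $\phi(0,0)$ exactly on the plateau $[d_1,1-d_1]$. Almost all clusters have diameter $N(d_\circ+o(1))$, for a constant $d_\circ$ with*

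$$0<1-2d_1<d_\circ .$$

*Proof.* Apply the Corollary to $W=e^{-\min D}$. Equation (4) gives the nearest distance. At most $Z_{0,y}e^{Nyd}$ clusters have $\min D\le Nd$, which gives the upper bound. As $y$ goes from $0$ to $y^*$, the function $-\partial_y\phi(0,y)$ decreases continuously from $d_1$ to $d_{\min}$. The Corollary thus gives the lower bound on $[d_{\min},d_1]$. For $d<d_1$, a small positive $y$ shows that $\Sigma_d(d)<\phi(0,0)$.

The minimal distance, the maximal distance and the diameter are all additive over blocks. By Theorem 1(iv) at the origin, for almost all clusters they are asymptotic to $N$ times the $\bar P_{0,0}$-averages of

$$\min\nolimits_XD/|X|,\qquad\max\nolimits_XD/|X|,\qquad\operatorname{diam}X/|X|.$$

The first average is $d_1$. The second is $1-d_1$, by spin-flip symmetry. Call the third $d_\circ$. Changing one block at a time realizes every intermediate distance up to $o(N)$. This gives the plateau. Replacing $\varsigma$ by $-\varsigma$ gives the symmetry.

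Finally, $\max_XD-\min_XD\le\operatorname{diam}X$ for every block. For $X=\{++,+-,-+\}$ the two sides are $1$ and $2$. This block has positive mass. It arises when variable $0$ has one clause, in which $0$ and an isolated variable occur positively and all other literals are frozen false. ∎

For 3-coloring, Ref. [2] reports that the plateau width agrees with a typical diameter. For $k$-SAT, with the diameter defined as above, the two are different.

### *Separating the clusters –*

We now prove Theorem 1. The distance gap below is the first-moment argument of Ref. [7]. The bound on free variables is in the spirit of Ref. [18], where half the threshold also appears.

**Lemma 1.** *There are $K$ and $z\in(0,\frac1{20}]$, depending only on $\varepsilon$, with the following property. For large $k$ and density at least $(1+\varepsilon)2^{k-1}\ln2$, with probability $1-e^{-\Omega(N)}$, no two solutions are at distance between $KN/k$ and $3zN$, and no cluster has more than $KN/k$ free variables.*

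*Proof.* Let $e^{-K_0}=\varepsilon/2$ and $K=2K_0$, and let $H$ be the binary entropy. For $u\ge K_0/k$, the mean number of pairs of solutions at distance $uN$ has exponent at most

$$\ln2+H(u)-\tfrac{1+\varepsilon}2\big(2-(1-u)^k\big)\ln2\le H(u)-\tfrac\varepsilon2\ln2 .$$

This is negative for $u\le3z$ if $z$ is small. Hence clusters have diameter below $K_0N/k$.

Suppose a cluster has more than $KN/k$ free variables, and fix $\sigma$ in it. Choose further solutions in the cluster until the union $V$ of their difference sets with $\sigma$ has size between $K_0N/k$ and $KN/k$. Cut this sequence into groups, closing a group as soon as it has added $k^{-3/2}N$ new variables or the sequence ends. There are $O(\sqrt k)$ groups.

For group $g$, record two sets. The set $U_g$ consists of the new variables added before its last solution, and $V_g$ is the difference set of that last solution. Together with $\sigma$, there are at most $2^Ne^{o_k(1)N}$ records.

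Take a $k$-set of variables meeting $V$, and find the first of $U_1,V_1,U_2,\dots$ that it meets.

- If this is $V_g$, the record specifies a solution that differs from $\sigma$ on the $k$-set.
- If this is $U_g$, met in a single variable, some solution differs from $\sigma$ on the $k$-set in exactly that variable.

The fraction of $k$-sets meeting some $U_g$ twice is at most $k^2\sum_g(|U_g|/N)^2\le K/\sqrt k$. So the record excludes one clause on every $k$-set, and a second clause on a fraction at least $1-e^{-K_0}-K/\sqrt k$ of them. The union bound has exponent at most $-\frac\varepsilon2\ln2+o_k(1)<0$. ∎

These properties pass to subsets of $\mathcal S$. Adding clauses, or one variable with its clauses, therefore turns each cluster into at most one cluster. We work on this event from now on. Its complement has exponentially small probability, and the logarithms we average will be $O(N)$.

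Two distinct clusters are frozen to opposite values on at least $2zN$ variables. Take a distribution on clusters whose atoms are $o(1)$. Let $P_i(\pm)$ and $f_i$ be the probabilities that $i$ is frozen to $\pm$ or free. The average of $2P_i(+)P_i(-)$ is then at least $2z-o(1)$. Also

$$(1-P_i(+))^2+(1-P_i(-))^2\le1+3f_i-2P_i(+)P_i(-).$$

If $q$ is the probability that a given literal is not frozen true, averaging over literals gives

$$\mathbb E\,q^2\le(1-z)/2 .\tag{5}$$

### *Solving the cavity equation –*

For an input literal $l$, let $p$ be the probability that it is frozen false, and $q$ the probability that it is not frozen true. Let $m=\mathbb E_P[W(X\cap l)/W(X)]$. With $M=400$, call a law *admissible* if

$$\text{(a) }\ \mathbb E\,P(\text{free})\le k^{-2},\qquad\text{(b) }\ \mathbb E\,q^2\le\frac{1-z}2,\qquad\text{(c) }\ \mathbb E\,\frac1m\le M .$$

These conditions are preserved by convex combinations of coupled surveys, and by limits. We write $\lesssim$ for an inequality up to a factor polynomial in $k$. Put $\lambda=k\alpha2^{-k}\in[k/3,k]$.

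For a clause with $k-1$ input literals, put

$$\xi=1-\bar r,\qquad\eta=\prod_ip_i,\qquad\rho_j=\prod_{i\ne j}q_i,\qquad\mu_j=\max_{i\ne j}m_i .$$

Then $\eta\le\xi\le\prod_iq_i\le\rho_j$ and $1-\xi\ge\mu_j$. By (a), both $\frac{k\alpha}2\mathbb E\eta$ and $\frac{k\alpha}2\mathbb E\xi$ equal $\lambda+O(1)$. Moreover

$$k\alpha\,\mathbb E[\rho_j\mu_j^{-8}]\lesssim1,\qquad k\alpha\,\mathbb E[\rho_j^2\mu_j^{-8}]\lesssim(1-z)^k .\tag{6}$$

On $\{\mu_j>1/(20M)\}$, this follows from (a), (b) and independence. The complement contributes $O(10^{-k})$ to each expectation, because $\mathbb P(\mu_j\le u)\le(2Mu)^{k-2}$.

The same proof gives two variants of (6). First, $\mu_j$ may be replaced by its minimum over four coupled admissible surveys. Second, if (c) is weakened to $\mathbb E(m+\kappa)^{-1}\le M$, then (6) holds with $\max(\mu_j,\kappa)$.

Define

$$B_+=\prod_{a:J_a=-}(1-\xi_a),\qquad B_-=e^{-y}\prod_{a:J_a=+}(1-\xi_a),\qquad\Gamma=B_+^{-1}\prod_a(1-\eta_a).$$

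Here $B_\tau$ is the $\mathbb E_P$-mean of $W(A\cap\{\sigma_0=\tau\})/\prod_jW(X_j)$. Hence

$$\max(B_+,B_-)\le\mathcal Z\le B_++B_-,$$

and the output literal $\sigma_0=\tau$ has $m=B_\tau/\mathcal Z$.

Call a clause *forcing* if all its input literals are frozen false. A forcing clause leaves variable $0$ at most one value. Therefore

$$\zeta=B_+\delta_++B_-\delta_-+\zeta^\circ,\qquad\|\zeta^\circ\|\le4\Gamma\mathcal Z .\tag{7}$$

Indeed, $\zeta^\circ$ is the mean of a signed measure of norm at most $4$ that vanishes when some clause is forcing.

**Lemma 2.** *Let $P,P^1,P^2,P^3$ be coupled admissible surveys. Let $\dot P$ be a random signed measure of mass zero on the same probability space. Use independent copies of this tuple as inputs, with common clauses and signs. The derivative $\dot P_0$ of the output at $P$ in the direction $\dot P$ satisfies*

$$\mathbb E\Big[\Big(1+\frac{\mathcal Z^1\mathcal Z^2}{(\mathcal Z^3)^2}\Big)\|\dot P_0\|^2\Big]\le\frac14\,\mathbb E\|\dot P\|^2 .$$

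*The same bound holds with $\dot P_0,\dot P$ replaced by $P_0^1-P_0^2$ and $P^1-P^2$.*

*Proof.* Put $E_a=\sum_j\|\dot P_{aj}\|\rho_j/\mu_j$ and $e_a=\dot\xi_a/(1-\xi_a)$. Input $j$ has no effect when another literal of its clause is frozen true, and $\dot P_{aj}$ has mass zero. Hence $|e_a|\le E_a$ and $\|\dot\zeta^\circ\|\le4\Gamma\mathcal Z\sum_aE_a$.

For every real $\beta$ we have $\|\dot P_0\|\le2\|\dot\zeta-\beta\zeta\|/\mathcal Z$. Taking $\beta=\dot B_+/B_+$ and using (7) gives

$$\|\dot P_0\|\le2\Big|\sum_aJ_ae_a\Big|+16\,\Gamma\sum_aE_a .\tag{8}$$

Write $\int$ for $k\alpha$ times the expectation over one clause. Since the clauses form a Poisson process,

$$\mathbb E\Big[\prod_ag(a)\Big(\sum_af(a)\Big)^2\Big]=e^{\int(g-1)}\Big[\int gf^2+\Big(\int gf\Big)^2\Big].\tag{9}$$

Bound $\mathcal Z^1\mathcal Z^2/(\mathcal Z^3)^2$ by $\sum_{\tau,\tau'}B^1_\tau B^2_{\tau'}/(B^3_+)^2$, and drop the factors $e^{-y}\le 1$. We apply (9) with $\prod g$ equal to $1$ or to one of these terms, possibly multiplied by $\Gamma^2$.

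Each such $g$ is a product of boundedly many factors $1-\xi$ or $1-\eta$, and at most four factors $(1-\xi)^{-1}$. Let $\mu_j$ now be the minimum, and $\sum\rho_j$ the sum, over the four surveys. Then $g\le\mu_j^{-4}$ and $|g-1|\lesssim\mu_j^{-4}\sum\rho_j$. Also $g-1$ differs from its linear part by $\lesssim\mu_j^{-4}\sum\rho_j^2$.

By (6), $\int(g-1)$ is therefore $O(1)$ without the factor $\Gamma^2$, and $-2\lambda+O(1)$ with it. Put $\Delta^2=\mathbb E\|\dot P\|^2$. Since $\dot P_{aj}$ is independent of $\rho_j$ and $\mu_j$,

$$\int gE^2\lesssim(1-z)^k\Delta^2,\qquad\int gE\lesssim\Delta .$$

The sign $J_a$ is independent of $e_a$. By Cauchy–Schwarz,

$$\Big|\int gJe\Big|=\Big|\int(g-1)Je\Big|\lesssim(1-z)^k\Delta .$$

The two terms of (8) thus contribute $\lesssim((1-z)^k+e^{-2\lambda})\Delta^2$. This proves the first bound for large $k$. For the second, integrate along the segment from $P^1$ to $P^2$. ∎

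**Lemma 3.** *The map $\mathcal R$ has a unique admissible fixed point, and $\mathcal R^n\Lambda^0$ converges to it. The continuity and differentiability claims of Theorem 1(i) hold.*

*Proof.* Let the input law be admissible. By (7), $P_0$ is within $8\Gamma$ of the survey proportional to $B_+\delta_++B_-\delta_-$, and $\mathbb E\Gamma^2\lesssim e^{-2\lambda}$. This gives (a) for the output.

The variable $\ln(B_+/B_-)=y-\sum_aJ_a\ln(1-\xi_a)$ has mean $y$ and variance $\lesssim(1-z)^k$. Thus

$$\mathbb E\Big\|P_0-\frac{\delta_++e^{-y}\delta_-}{1+e^{-y}}\Big\|^2=o_k(1).\tag{10}$$

This gives (b), since $2e^{-3}/(1+e^{-3})^2>\frac1{20}$. Condition (c) follows from $\mathbb E(1/m)\le1+\max_\tau\mathbb E[B_{-\tau}/B_\tau]\le1+e^3+o_k(1)$.

So $\mathcal R$ preserves admissibility. By Lemma 2 it contracts the Wasserstein-2 distance by a factor $\frac12$. Hence $\Lambda^n=\mathcal R^n\Lambda^0$ converges to the unique admissible fixed point, uniformly on $\mathcal D$.

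Each $\Lambda^n$ is computed on a finite random tree, so it is continuous in $(x,y)$. The limit is therefore continuous. The potentials also converge and are continuous, because $1/\mathcal Z$ and $1/\bar r$ are bounded in $L^2$.

On a ray, the survey $P^n$ computed on the tree is differentiable in $t>0$. Since $\partial_tR=t^{-1}R\ln R$, Lemma 2 gives

$$\|\dot P^{n+1}\|_{L^2}\le\tfrac12\|\dot P^n\|_{L^2}+C_k/t .$$

Now differentiate $\Phi(\Lambda^n)$. The explicit dependence on $t$ contributes

$$\frac1t\Big(\mathbb E\frac{\mathbb E_P[R\ln R]}{\mathcal Z}-(k-1)\alpha\,\mathbb E\frac{\mathbb E_P[r\ln r]}{\bar r}\Big).\tag{11}$$

Adding one clause to variable $0$ multiplies $\mathcal Z$ by $\bar r(P_0,P_2,\dots,P_k)$. By the Mecke formula [19], the dependence through the surveys contributes

$$k(k-1)\alpha\,\mathbb E\Big[\frac{\bar r(P_0,\dot P_2,P_3,\dots)}{\bar r(P_0,P_2,P_3,\dots)}-\frac{\bar r(P_1,\dot P_2,P_3,\dots)}{\bar r(P_1,P_2,P_3,\dots)}\Big],$$

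where $P_0\sim\Lambda^{n+1}$ and the other surveys have law $\Lambda^n$. Couple $P_0$ and $P_1$ optimally, independently of the rest. The bracket has absolute value at most $2\|P_0-P_1\|\,\|\dot P_2\|/(m_3m_4)$. This contribution is therefore at most $C_k2^{-n}/t$.

Hence $\phi_t$ is an integral of (11) evaluated at the fixed point, and that expression is continuous in $t>0$. ∎

### *Bounding the largest cluster –*

We use the 1RSB interpolation bound of Franz and Leone [15], in the form of Theorem 3 of Ref. [16]. Let $E[\sigma]$ count violated clauses. For $h\in\mathbb R$, $\beta<\infty$ and $0<x\le1$,

$$\frac1N\,\mathbb E\ln\sum_\sigma e^{-\beta E[\sigma]-hD(\sigma)}\le\frac{\Phi^\beta}x+o(1).\tag{12}$$

Here $\Phi^\beta$ is (3), for any law of random distributions of one-variable marginals, with

$$r^{1/x}=1-(1-e^{-\beta})\prod_j\psi_j,\qquad R^{1/x}=\prod_{a:J_a=-}r_a^{1/x}+e^{-h}\prod_{a:J_a=+}r_a^{1/x}.$$

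The number $\psi_j$ is the marginal probability that literal $j$ is false.

Reference [16] assumes that $k$ is even only to ensure $u^k-kuv^{k-1}+(k-1)v^k\ge0$. For $k$-SAT one has $u,v\ge0$, so its proof covers odd $k$. The case $x=1$ and marginals in $\{0,1\}$ follow by continuity. Forbidding repeated variables in a clause changes the left side by $o(1)$.

**Lemma 4.** *Let $(x,y)\in\mathcal D$ and $\delta>0$. Uniformly for densities in a neighborhood of $\alpha$, we have $W(\mathcal S)\le e^{N(\phi(x,y)+\delta)}$ with probability $1-e^{-\Omega(N)}$.*

*Proof.* For $x>0$, take $h=y/x$. Use the root marginals, under the weight $e^{-hD}$, of the blocks of $\Lambda_{x,y}$. Monotone convergence in each of its two terms gives $\Phi^\beta\to\phi(x,y)$ as $\beta\to\infty$.

One clause changes the logarithm in (12) by at most $\beta$. This gives exponential concentration, and continuity in the density. For $x=0$, use $W_{0,y}\le W_{x,y}$ and let $x\downarrow0$. ∎

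### *Factorizing the clusters –*

A *perturbation* is a tight number of independent random clauses of width $1$ or $k-1$, independent of everything else. A *perturbed formula* is a random formula whose density tends to $\alpha$, together with a perturbation.

Deleting a variable $0$ and its clauses from $F$ leaves a formula $F^-$. Let $\mathcal A_\pm$ be the deleted clauses in which $0$ has sign $\pm$, with that literal removed. Unless $0$ occurs in the perturbation, these are independent Poisson families of random $(k-1)$-clauses. Imposing $\sigma_0=\tau$ then amounts to adding $\mathcal A_{-\tau}$ to $F^-$.

**Lemma 5.** *For a Gibbs cluster of a perturbed formula, the size of the block of a uniform variable is tight.*

*Proof.* For a further perturbation $\mathcal B$, let $\langle\cdot\rangle_{\mathcal B}$ average over the clusters $C$ *of $F$*, with weights $W(C\cap\mathcal B)$. Set it to zero if all weights vanish. By subadditivity in the numerator and monotonicity in the denominator, every event $\mathcal E$ satisfies

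$$\langle\mathcal E\rangle_{\mathcal B+(l_1\vee\dots\vee l_j)}\le\sum_i\langle\mathcal E\rangle_{\mathcal B+l_i}.\tag{13}$$

Call a literal *large* if its block in $C$ has more than $L$ variables. For a uniform literal $l$, put

$$\theta(L)=\sup_{F,\mathcal B}\ \limsup_N\ \mathbb E\langle l\text{ is large}\rangle_{\mathcal B+l},$$

where the supremum is over all such sequences. Applying (13) to $l\vee\neg l$ gives

$$\limsup_N\mathbb E\langle l\text{ is large}\rangle_{\mathcal B}\le2\theta(L).\tag{14}$$

So it suffices to show that $\theta(L)\to0$.

Let $l$ be $\sigma_0=\tau$. With high probability, $0$ occurs in neither perturbation. Then $\langle\cdot\rangle_{\mathcal B+l}$ becomes $\langle\cdot\rangle_{\mathcal B+\mathcal A_{-\tau}}$ on the clusters $C$ of $F^-$.

Suppose $0$ has at most $Q$ clauses, and its block has more than $1+kQL$ variables. Then $0$ is free, so no clause of $\mathcal A_\tau$ is forcing in $C$. Also some clause of $\mathcal A_+\cup\mathcal A_-$ is *bad*: it has a large literal and no literal frozen true.

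The family $\mathcal A_\tau$ is independent of the weights. By Lemma 1, given $C$ it has no forcing clause with probability at most

$$\exp\big(-\lambda(1-K/k)^{k-1}+o(1)\big)\le e^{-ck},\qquad c=c(\varepsilon)>0.\tag{15}$$

By the Mecke formula and (14), a bad clause in $\mathcal A_\tau$ contributes

$$\lesssim e^{-ck}\,\alpha\Big(\frac{1+K/k}2\Big)^{k-2}\theta(L)\lesssim e^{-ck}\theta(L).$$

A bad clause in $\mathcal A_{-\tau}$ contributes at most $e^{-ck}k\alpha\,\mathbb E\langle a\text{ is bad}\rangle_{\mathcal B'+a}$. Here $\mathcal B'=\mathcal B+\mathcal A_{-\tau}$, and $a=l_1\vee\dots\vee l_{k-1}$ is an independent clause. By (13), the last expectation is at most

$$\sum_{i,j}\mathbb E\big\langle l_j\text{ is large, and no literal of }a\text{ is frozen true}\big\rangle_{\mathcal B'+l_i}.$$

The literals other than $l_i,l_j$ do not enter the weights, and they give a factor $\lesssim2^{-k}$. What remains is asymptotically at most $\theta(L)$ if $i=j$, and at most $2\theta(L)$ by (14) if $i\ne j$.

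For large $k$ we conclude that

$$\theta(1+kQL)\le\tfrac12\theta(L)+\mathbb P(\mathrm{Poisson}(k\alpha)>Q).$$

Let $L\to\infty$ and then $Q\to\infty$. ∎

### *Adding clauses –*

A single hard constraint can destroy almost all the weight, so we must control the tails of the cavity increments. Suppose a number $b$ satisfies the following hypothesis.

**(H)** For some $\delta>0$, uniformly for densities near $\alpha$, every cluster has $W(C)\le e^{(b-\delta)N}$ with probability $1-e^{-\Omega(N)}$.

For a formula on $n$ variables, put $Y=\max(\ln Z,bn)$. The *drop* $\Delta$ caused by some added clauses is the resulting decrease of $Y$. The next proof trades a constraint on one variable for shortened clauses. A similar step bounds frozen variables in Ref. [20].

**Lemma 6.** *Assume (H). Take a formula whose density tends to $\alpha$, with a fixed number of extra random $(k-1)$-clauses. The drop caused by a further Poisson number, of bounded mean, of random clauses of width $k-1$ or $k$ is uniformly integrable.*

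*Proof.* By monotonicity, it suffices to treat width $k-1$. Let $I=\lceil\ln^2N\rceil$. For $i\le I$, form $F^{i,j}$ from the unperturbed formula by deleting $i$ variables with their clauses, and then adding $j$ random $(k-1)$-clauses. A literal is *fresh* if its variable occurs in none of these $j$ clauses. For a uniform literal $l$, put

$$U_i(L)=\max_{j\le(i+1)I}\mathbb E\big[(\Delta_{F^{i,j}}(l)-L)_+\,\mathbf 1\{l\text{ fresh}\}\big]=O(N).$$

If any drop is positive, then $Z>e^{bn}$. By (H) the Gibbs atoms are then $o(1)$, so (5) applies. We also have $\Delta(l)\le-\ln(1-q(l))$. Hence, for a constant $L_0(\varepsilon)$, at most a fraction $(1-z/2)/2$ of the literals have drop above $L_0$.

The drop of a clause is at most that of each of its literals. A random clause has no fresh literal with probability $o(1/N)$. Integrating the tail, for $L\ge L_0$ and $j\le(i+1)I$ we get

$$\mathbb E(\Delta_{F^{i,j}}(a)-L)_+\le k\Big(\frac{1-z/3}2\Big)^{k-2}U_i(L)+o(1)\le\frac{U_i(L)}{2k\alpha}+o(1).\tag{16}$$

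Let $l$ be the fresh literal $\sigma_0=\tau$. Then $Z(F)\le2Z(F^-)$ and $Z(F+l)\ge e^{-3}Z(F^-+\mathcal A_{-\tau})$. So $\Delta(l)$ is at most a constant $C_b$ plus the successive drops of the $Q$ clauses of $\mathcal A_{-\tau}$, added to $F^-$. Also $\mathbb P(Q>I)=o(1/N)$. By (16), for $L'\ge L_0$ and $i<I$,

$$U_i(L)\le\tfrac12U_{i+1}(L')+\mathbb E(C_b+QL'-L)_++o(1).$$

Taking $L=L'=L_0$ and iterating from $i=I$ shows that $U_i(L_0)=O(1)$ for $i\le I/2$. Taking $L'=\sqrt L$ and iterating $n$ times then gives

$$\lim_{L\to\infty}\limsup_NU_0(L)=O(2^{-n}).$$

This limit is therefore zero. By (16), the drops of single clauses are uniformly integrable, uniformly in $j\le I$. So is the sum of an independent Poisson number of them. ∎

### *Adding a variable –*

**Proposition.** *Assume (H), and suppose that $\ln Z-bN\to+\infty$ at density $\alpha$. Then $N^{-1}\ln Z\to\phi(x,y)$, and the empirical distribution of the blocks of a Gibbs cluster converges to $\bar P_{x,y}$.*

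*Proof. Step 1: limiting arrays.* Draw independent Gibbs clusters $C^1,C^2,\dots$, and form the array $(X_i(C^\ell))_{i,\ell}$. Consider all sequences of formulas perturbed by $(k-1)$-clauses for which $\ln Z-bN\to+\infty$. Let $\mathcal T$ be the set of subsequential limit laws of their arrays. Lemma 5 provides tightness. The passage from $F$ to $F^-$ stays within this class of sequences. By Lemma 6, so does the passage to $F^-+\mathcal A_\tau$.

Each $\nu\in\mathcal T$ is exchangeable in rows and in columns. The Aldous–Hoover theorem [21] gives independent uniform variables $w,u_\ell,v_i$ and a survey $P(w,u,v)$ such that the entries are conditionally independent, with laws $P(w,u_\ell,v_i)$.

This survey is determined by the array. It is the conditional law of the entry given all entries outside any finite set containing it. To see this, view a coordinate of $P(w,\cdot,\cdot)$ as a Hilbert–Schmidt kernel $\mathsf K$. The kernels $(\mathsf K\mathsf K^*)^n\mathsf K$, $n\ge1$, are empirical averages of products of other entries, and $\mathsf K$ lies in their closed span.

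Call $u$ a *state*, and write $\langle\cdot\rangle$ for the average over states. Let $\Lambda_u$ be the law of $P(w,u,v)$ over $v$. For a Borel set $\mathcal U$ of laws, write $\nu(\mathcal U)=\mathbb P(\Lambda_u\in\mathcal U)$.

Almost every state has free fraction at most $K/k$. By (H), two sampled clusters are distinct with high probability. So almost every pair of states is oppositely frozen on a fraction at least $2z$ of the sites. This condition is closed in $L^2(dv)$, so it also holds when a state is paired with itself. The derivation of (5) then shows that almost every $\Lambda_u$ satisfies (b).

*Step 2: the cavity relation.* Given $\nu$, pass to a subsequence along which the array of $F^-$ converges to some $\nu^-\in\mathcal T$. The Gibbs measure of $F$ is that of $F^-$, reweighted by the ratio $R(C)\le2$ of the new weight to the old.

By Lemma 5, the blocks at finitely many random variables are tight in size, and disjoint with high probability. On that event, $R(C)$ and the block of $0$ are given by the rule behind (2), and the other sampled blocks are unchanged. By Lemma 6, the Gibbs mean of $R$ is bounded away from zero in probability. We may therefore approximate its inverse powers by polynomials, which involve finitely many sampled clusters, and pass to the limit.

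The result is the following description of $\nu$. Draw the clauses of $0$ with independent site labels $v$. Compute $\mathcal Z^u$, $B^u_\pm$ and $P_0^u$ from the surveys of state $u$ in $\nu^-$. Reweight the states by $\mathcal Z^u/\langle\mathcal Z\rangle$, and draw row $0$ from $P_0^u$.

The laws $\Lambda_u$ are unchanged by this operation. The survey of row $0$ determined by the array is a conditional expectation of $P_0^u$. For convex $G\ge0$, Jensen's inequality gives

$$\mathbb E_\nu\big[\mathbf 1_{\mathcal U}(\Lambda_{u_1})\,G\big(P(w,u_1,v),P(w,u_2,v)\big)\big]\le\mathbb E_{\nu^-}\Big\langle\mathbf 1_{\mathcal U}(\Lambda_{u_1})\frac{\mathcal Z^{u_1}\mathcal Z^{u_2}}{\langle\mathcal Z\rangle^2}\,G(P_0^{u_1},P_0^{u_2})\Big\rangle,\tag{17}$$

with equality for $G=1$. The same limiting argument for $F^-+\mathcal A_{-\tau}$ gives

$$\mathbb E_{\nu^-}\Big\langle\mathbf 1_{\mathcal U}\frac{B_\tau}{\langle B_\tau\rangle}\Big\rangle\le\bar\nu(\mathcal U):=\sup_{\nu'\in\mathcal T}\nu'(\mathcal U).\tag{18}$$

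*Step 3: almost every state is admissible.* Let $\mathcal U$ be the set of laws violating (a). Subadditivity gives

$$\zeta(\text{free})\le\sum_\tau B_\tau\prod_{a:J_a=\tau}(1-\eta_a).$$

We have $\langle\mathcal Z\rangle\ge\langle B_\tau\rangle$, and the product over $J_a=\tau$ involves none of the clauses in $B_\tau$. Its mean is at most $e^{-ck}$, as in (15). By (17) and (18),

$$k^{-2}\nu(\mathcal U)\le2e^{-ck}\bar\nu(\mathcal U).$$

Taking the supremum over $\nu$ gives $\bar\nu(\mathcal U)=0$.

For (c), fix a rational $\kappa\in(0,\frac12]$. Let $\mathcal U$ be the set of laws with $M/2<\mathbb E(m+\kappa)^{-1}\le M$. Consider the output literal $\sigma_0=\tau$. If $B_\tau\ge B_{-\tau}$, then $m\ge\frac12$. Otherwise $\mathcal Z\le2B_{-\tau}$. Hence (17) gives

$$\frac M2\nu(\mathcal U)\le2\nu(\mathcal U)+2\max_\tau\mathbb E_{\nu^-}\Big\langle\mathbf 1_{\mathcal U}\frac{B_{-\tau}}{\langle B_{-\tau}\rangle}\min\Big(\frac1\kappa,\frac{2B_{-\tau}}{B_\tau}\Big)\Big\rangle .$$

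Fix $w$ and a state with $\Lambda_u\in\mathcal U$, and put $\omega=\frac{k\alpha}2\mathbb E\xi$. First average over the clauses in $B_\tau$, using the $\kappa$-variant of (6). A clause with $1-\xi<\kappa$ has $\rho_j>\frac12$ and $\mu_j<\kappa$, so one occurs with probability at most $o_k(1)\kappa$. The mean of $1/B_\tau$ on the complementary event is at most $W(\{\tau\})^{-1}e^{\omega+o_k(1)}$.

Next average over the clauses in $B=B^u_{-\tau}$. After tilting by $B$, they still form a Poisson process. When a clause is added, $B$ decreases and $1/\langle B_{-\tau}\rangle$ increases. The Harris inequality for Poisson processes [19] says that such functions are negatively correlated. Thus

$$\mathbb E\frac{B^2}{\langle B_{-\tau}\rangle}\le\frac{\mathbb EB^2}{\mathbb EB}\ \mathbb E\frac B{\langle B_{-\tau}\rangle},\qquad\frac{\mathbb EB^2}{\mathbb EB}=W(\{-\tau\})\,e^{-\omega+o_k(1)} .$$

The factors $e^{\pm\omega}$ cancel. By (18),

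$$200\,\nu(\mathcal U)\le(2+4e^3+o_k(1))\,\bar\nu(\mathcal U)\le90\,\bar\nu(\mathcal U).$$

So $\bar\nu(\mathcal U)=0$.

For each state, $\mathbb E(m+\kappa)^{-1}$ is continuous in $\kappa>0$, and at most $2$ at $\kappa=\frac12$. Almost surely it avoids $(M/2,M]$ at every rational $\kappa$. It therefore never exceeds $M/2$. Letting $\kappa\downarrow0$ proves (c).

*Step 4: all states coincide.* Let $\Theta$ be the supremum over $\mathcal T$ of $\mathbb E\|P(w,u_1,v)-P(w,u_2,v)\|^2$. Apply (17) with $G(P,P')=\|P-P'\|^2$. The inequality $\langle\mathcal Z\rangle^{-2}\le\langle\mathcal Z^{-2}\rangle$ introduces a third state, and Lemma 2 applies to the three states. It gives $\Theta\le\Theta/4$, so $\Theta=0$.

The surveys thus do not depend on $u$, and the reweighting in Step 2 is trivial. Write $\Lambda_w$ for their law. The surveys of the rows form an exchangeable sequence with empirical law $\Lambda_w$. Given $\Lambda_w$, the survey of row $0$ therefore has law $\Lambda_w$. By Step 2 it has law $\mathcal R\Lambda_w$. Lemma 3 gives $\Lambda_w=\Lambda_{x,y}$ almost surely.

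So $\mathcal T$ consists of one law, under which the entries of a column are independent with law $\bar P_{x,y}$. This proves the claim about blocks.

*Step 5: the potential.* Let $F_N$ be the formula of density $\alpha$ on $N$ variables. Let $F'$ have $N$ variables and Poisson$(\alpha(N+1-k))$ clauses. Adding a variable with Poisson$(k\alpha)$ clauses to $F'$ produces $F_{N+1}$. Adding Poisson$((k-1)\alpha)$ clauses to $F'$ produces $F_N$.

By Steps 2 and 4, the two changes in $Y$ converge in law, to $\ln\mathcal Z$ and to a Poisson sum of independent terms $\ln\bar r$ respectively. They are uniformly integrable by Lemma 6. Hence $\mathbb EY(F_{N+1})-\mathbb EY(F_N)\to\phi$, and $\mathbb EY(F_N)/N\to\phi$.

Finally, expose the clauses of $F_N$ in $N$ independent Poisson$(\alpha)$ batches. Each martingale difference of $Y$ is a difference of two conditional expectations of the drop caused by one batch. These are uniformly integrable by Lemma 6. Truncating and recentering them gives $\mathbb E|Y-\mathbb EY|=o(N)$. Since $Y=\ln Z$ with high probability, the claim follows. ∎

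### *Following a ray –*

*Proof of Theorem 1.* Lemma 4 gives (v). Lemma 3 gives (i), except for the positivity of $\phi(0,0)$.

Start at the origin, where $W=1$. Choose $\alpha'\in(\alpha,\alpha_c)$, and add Poisson$((\alpha'-\alpha)N)$ clauses. By Lemma 1, each clause destroys any given cluster with probability bounded away from zero. So each cluster survives with probability at most $e^{-3bN}$, for some $b>0$.

The enlarged formula is satisfiable with high probability. Hence $Z_{0,0}\ge e^{2bN}$ with high probability. The Proposition applies at the origin, and $\phi(0,0)>0$.

On a ray, let $\hat t$ be the smallest minimizer of $\phi_t/t$ on $(0,T]$, and let $g$ be the minimum. Apply Lemma 4 at $\hat t$. It shows that (H) holds at any $t$ for every $b>tg$.

Suppose (iii) holds at some $t<\hat t$. Then $\phi_t>tg$. Since $N^{-1}\ln Z$ is Lipschitz in $t$, uniformly in $N$, the Proposition applies in a neighborhood of $t$. The set where (iii) holds is also closed, and it contains $0$. Therefore (iii) holds on $[0,\hat t]$, and (iv) holds on $[0,\hat t)$.

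As a limit of convex functions, $\phi_t$ is convex on $[0,\hat t]$. So $\phi_t-t\phi_t'$ is nonincreasing there. By minimality it is nonnegative at $\hat t$, and zero there if $\hat t<T$. An earlier zero would make $\phi_t/t$ constant up to $\hat t$, contrary to the choice of $\hat t$. Hence $\hat t=t^*$.

Suppose the ray ends on $y=3$ and $t^*=T$. By (iv) and (10), for $t$ close to $T$ some cluster has more than $0.9N$ variables frozen to $+$. But the mean number of solutions with $D\le0.1N$ has exponent at most $H(0.1)-\frac12\ln2<0$. This contradiction completes the proof of (ii). ∎

### *Generalizations –*

The remaining rays count solutions by their distance from $\varsigma$. This is the weight enumerator considered in Ref. [2]. For $h\ge0$, put

$$g(h)=\min\{\phi(x,hx)/x:\ 0<x\le1,\ hx\le3\}.$$

**Theorem 4.** *Assume (1). For $d_{\min}<d\le\frac12$, the solutions with $D/N$ near $d$, and likewise those near $1-d$, have exponent*

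$$\min_{h\ge0}\,[g(h)+hd].$$

*Proof.* By (4), $N^{-1}\ln\sum_{\sigma\in\mathcal S}e^{-hD(\sigma)}\to g(h)$. By symmetry the limit exists for all real $h$, with $g(-h)=g(h)+h$. It is convex.

Fix $h\ge0$, the minimizing $x$, and the trial marginals used in Lemma 4. Use the same trial in (12) at another field $h'$, and let $\beta\to\infty$. This bounds $g(h')$ from above by a differentiable function of $h'$, with equality at $h'=h$. A convex function with such an upper bound is differentiable at $h$.

The measure proportional to $e^{-hD}$ on $\mathcal S$ therefore concentrates at $d=-g'(h)$. The solutions near this $d$ have exponent $g(h)+hd$, which is the stated minimum by convexity. As $h$ goes from $0$ to $\infty$, the function $-g'(h)$ decreases continuously from $\frac12$ towards $d_{\min}$. ∎

### *Conclusions –*

Under (1), the entropic and geometric cavity methods of Ref. [2] are exact for random $k$-SAT. A single contracting recursion gives the number of clusters by size and by distance, their typical shape, the nearest solution, and the weight enumerator.

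The entropic curve is established for $0\le x\le x^*$. Clusters smaller than the typical ones are not counted, nor are clusters larger than the dominant ones when $x^*=1$. Our upper bounds count the classes separated by the distance gap, and do not exclude that atypical classes split further under shorter moves. The proof does not cover a reference assignment that is itself a solution, small $k$, or the 3-coloring problem studied numerically in Ref. [2].

---

[1] M. Mézard, G. Parisi and R. Zecchina, Science **297**, 812 (2002).

[2] M. Mézard, M. Palassini and O. Rivoire, *Landscape of solutions in constraint satisfaction problems*, arXiv:cond-mat/0507451.

[3] R. Monasson, Phys. Rev. Lett. **75**, 2847 (1995).

[4] G. Biroli, R. Monasson and M. Weigt, arXiv:cond-mat/9907343.

[5] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, arXiv:cond-mat/0612365; A. Montanari, F. Ricci-Tersenghi and G. Semerjian, arXiv:0802.3627.

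[6] T. Mora and M. Mézard, arXiv:cond-mat/0609099; L. Dall'Asta, A. Ramezanpour and R. Zecchina, arXiv:0801.2890.

[7] M. Mézard, T. Mora and R. Zecchina, arXiv:cond-mat/0504070; D. Achlioptas and F. Ricci-Tersenghi, arXiv:cs/0611052.

[8] J. Ding, A. Sly and N. Sun, Ann. of Math. **196**, 1 (2022).

[9] D. Achlioptas and F. Vorobyev, *The random k-SAT threshold*, arXiv:2612.21251.

[10] D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545; for even $k$, also OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026).

[11] K. He, Z. Li and K. Yang, *Condensation and counting in random k-SAT*, arXiv:2612.43793.

[12] A. Sly, N. Sun and Y. Zhang, Probab. Theory Relat. Fields **182**, 1 (2022); D. Nam, A. Sly and Y. Sohn, *One-step replica symmetry breaking of random regular NAE-SAT*, I and II.

[13] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

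[14] D. Panchenko, Ann. Probab. **41**, 1315 (2013); A. Coja-Oghlan and W. Perkins, Commun. Math. Phys. **372**, 441 (2019).

[15] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[16] D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004); arXiv:math/0405357.

[17] A. Coja-Oghlan, N. Müller and J. B. Ravelomanana, *Belief propagation on the random k-SAT model*, Ann. Appl. Probab. **32** (2022).

[18] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, arXiv:1602.01700.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[20] OpenAI, *A limiting satisfiability threshold for every fixed clause size*, preprint (2026); exposition by D. Gamarnik, arXiv:2611.10139.

[21] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles* (Springer, 2005), Chap. 7.
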